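# Smoothness of Gauges and Dual Criteria of Nonlinear Metric Subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which gauges $g$ the subdifferential slope conditions from *A. Y. Kruger, Nonlinear metric subregularity, J. Optim. Theory Appl.* **171** *(2016) 820–855* guarantee metric $g$-subregularity of all closed-graph mappings between Asplund spaces. For approximately convex gauges, the answer is governed by one constant $\kappa[g]$, which measures the corners of the level sets of $g$. If $\kappa[g]=0$, the dual slopes always equal the corresponding primal ones, even if $g$ is not differentiable. If $\kappa[g]>0$, they can all be infinite for a mapping which is not $g$-subregular. The conditions for linear, Hölder or $\varphi$-subregularity are valid for a pair of Banach spaces exactly when the domain is Asplund and the norm of the range is Fréchet differentiable away from the origin. In particular, the criteria based on approximate slopes, which have been stated without any smoothness assumption, are false in that generality.

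## 1 Introduction

Metric subregularity estimates the distance to the solution set of an inclusion $\bar y\in F(x)$ by its residual; cf. [1, 2]. Sufficient conditions involving dual objects at points outside the solution set were obtained by Ioffe and Outrata [3], Zheng and Ng [4] and Gfrerer [5], and in the Hölder case by Li and Mordukhovich [6]. For recent directional conditions, see [7]. Kruger [8–10] arranged such conditions in a hierarchy of primal and subdifferential slopes. In [10], the residual is measured by a general function $g$ on the range space, which we call a *gauge*.

The subdifferential slopes of [10] evaluate the Fréchet coderivative of $F$ at $(x,y)$ on functionals lying within a tolerance $\rho$ of $\partial g(y)$. Their *approximate* versions also admit subgradients at points $y'\to y$, with $(x,y)$ fixed. This suggests a question about the gauge itself:

*For which $g$ do these slopes give a valid subregularity criterion for every closed-graph mapping?*

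In Asplund spaces, Fréchet differentiability of $g$ away from $\bar y$ is enough [10, Proposition 4.3(ii)]. For the approximate slopes, [10, Corollary 4.2] asserts that every gauge will do. This assertion is incorrect, as Example 4.1 shows in the plane.

We answer the question for gauges which are approximately convex away from $\bar y$. This class contains all convex gauges and all the gauges $\varphi(\|y-\bar y\|)$ of [10]. We introduce a constant $\kappa[g]$ and prove the following.

- The dual criteria, exact or approximate, are valid if and only if $\kappa[g]=0$. In that case the dual and primal slopes coincide (Corollary 4.1).
- A criterion with a fixed tolerance $\rho$ is valid if $\rho>20\kappa[g]$ and invalid if $\rho<\kappa[g]$ (Corollary 4.2).
- For $\varphi$-subregularity, both the Asplund property of the domain and Fréchet differentiability of the norm of the range are necessary, even for single-valued Lipschitz mappings (Theorem 5.1). Gâteaux differentiability does not suffice.

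The positive result needs more than a sum rule, because the diameters of the sets $\partial g(y)$ can be unbounded near $\bar y$ while $\kappa[g]=0$. The negative results use a curve along which $g$ increases from the initial point, although every linearization of $g$ there has descent along the curve.

The closest converse results known to us characterize Asplund spaces, either by variational principles (Fabian and Mordukhovich [11]) or by necessary conditions of subregularity (Wei, Théra and Yao [12]). The Asplund property is invariant under renorming, whereas the obstruction found here depends on the particular norm or gauge. Our constant is modelled on the classical roughness of a norm, and Lemma 3.1(ii) is a relative of Šmulyan's lemma; see [13, Chapter I].

Section 2 recalls the definitions and tools. Section 3 introduces $\kappa[g]$. Sections 4 and 5 treat metric $g$-subregularity and metric $\varphi$-subregularity, respectively, and Section 6 concludes. Statement numbers in [10] refer to its arXiv version.

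## 2 Preliminaries

Throughout, $X$ and $Y$ are nonzero real Banach spaces, $F:X\rightrightarrows Y$, and $(\bar x,\bar y)\in\operatorname{gph}F$. We write $B_r(y)$ for a closed ball and $\mathbb B^*$ for the closed dual unit ball. The symbols $\partial$ and $N$ denote the Fréchet subdifferential and normal cone. The Fréchet coderivative and the duality mapping are
$$D^*F(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in N_{\operatorname{gph}F}(x,y)\},$$
$$J(y):=\{y^*\mid \|y^*\|=1,\ \langle y^*,y\rangle=\|y\|\}.$$
If $x^*\in D^*F(x,y)(y^*)$, then, as $(u,v)\to(x,y)$ in $\operatorname{gph}F$,
$$\langle y^*,y-v\rangle\le\|x^*\|\,\|u-x\|+o(\|u-x\|+\|v-y\|).\tag{1}$$
If $F$ is single-valued and Lipschitz near $x$, then $D^*F(x,F(x))(y^*)=\partial\langle y^*,F\rangle(x)$.

As in [10], the gauge $g:Y\to\mathbb R_+$ is continuous, vanishes only at $\bar y$, is locally Lipschitz on $Y\setminus\{\bar y\}$, and satisfies $\liminf_{g(y)\downarrow0}g(y)/\|y-\bar y\|>0$. We add one standing assumption.

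**(AC)** For each $y_0\ne\bar y$, the set $\partial g(y_0)$ is nonempty, and for each $\eta>0$ there is an $r>0$ such that
$$g(y')\ge g(y)+\langle v^*,y'-y\rangle-\eta\|y'-y\|\quad\text{for all }y,y'\in B_r(y_0),\ v^*\in\partial g(y).\tag{2}$$

This is the subgradient form of approximate convexity [14, 15]. It holds for convex gauges and for gauges which, away from $\bar y$, are finite maxima of $C^1$ functions. By the mean value theorem, it also holds for $g=\varphi\circ p$ if $p$ is continuous, convex and positive away from $\bar y$, and $\varphi$ is $C^1$ on $(0,\infty)$ with $\varphi'>0$. In that case $\partial g(y)=\varphi'(p(y))\partial p(y)$ for $y\ne\bar y$.

Adding two copies of (2), we get, for $y,y'\in B_r(y_0)$,
$$\langle v^*-w^*,y-y'\rangle\ge-2\eta\|y-y'\|,\qquad v^*\in\partial g(y),\ w^*\in\partial g(y').\tag{3}$$

The mapping $F$ is *metrically $g$-subregular* at $(\bar x,\bar y)$ iff the modulus
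$${}^sr_g[F]:=\liminf_{x\to\bar x,\ x\notin F^{-1}(\bar y),\ y\in F(x)}\frac{g(y)}{d(x,F^{-1}(\bar y))}$$
is positive. We omit the reference point from the notation and use the convention $\inf\emptyset=+\infty$.

For $(x,y)\in\operatorname{gph}F$ and $\rho>0$, the three local slopes of [10] are
$$|\nabla F|_{g,\rho}(x,y):=\limsup_{\substack{(u,v)\to(x,y)\\ (u,v)\in\operatorname{gph}F\setminus\{(x,y)\}}}\frac{[g(y)-g(v)]_+}{\max\{\|u-x\|,\rho\|v-y\|\}},$$
$$|\partial F|_{g,\rho}(x,y):=\inf\{\|x^*\|\mid x^*\in D^*F(x,y)(\partial g(y)+\rho\mathbb B^*)\},$$
$$|\partial F|^a_{g,\rho}(x,y):=\sup_{\varepsilon>0}\,\inf\{\|x^*\|\mid x^*\in D^*F(x,y)(\partial g(B_\varepsilon(y))+\rho\mathbb B^*)\}.$$

A bar over a slope denotes its lower limit as $(x,y)\to(\bar x,\bar y)$ with $(x,y)\in\operatorname{gph}F$ and $x\notin F^{-1}(\bar y)$. A superscript $+$ means that the slope is first replaced by its maximum with $g(y)/\|x-\bar x\|$. Dropping the index $\rho$ means passing to the limit as $\rho\downarrow0$. For instance,
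$$\overline{|\partial F|}{}^+_{g,\rho}:=\liminf\,\max\Big\{|\partial F|_{g,\rho}(x,y),\frac{g(y)}{\|x-\bar x\|}\Big\},\qquad \overline{|\partial F|}{}^+_g:=\lim_{\rho\downarrow0}\overline{|\partial F|}{}^+_{g,\rho}.$$

The local slopes are nonincreasing in $\rho$. Hence these limits are suprema, and they coincide with the strict slopes of [10], where $\rho$ also serves as the radius of the neighbourhood. Of the four strict subdifferential slopes, $\overline{|\partial F|}{}^a_g$ is the smallest and $\overline{|\partial F|}{}^+_g$ is the largest.

We use the following known results.

**Lemma 2.1.**

(i) **Ekeland variational principle** [16]. *Let $f$ be a lower semicontinuous function on a complete metric space, bounded below, and let $\varepsilon,\lambda>0$. If $f(z)<\inf f+\varepsilon$, then some $z'$ with $d(z',z)\le\lambda$ minimizes $f+(\varepsilon/\lambda)d(\cdot,z')$.*

(ii) **Fuzzy sum rule** [17], [2, Theorem 2.33]. *Let a subset $G$ of an Asplund space be locally closed near $z'\in G$, and let $z'$ be a local minimizer on $G$ of a Lipschitz function $f$. For each $\varepsilon>0$, there are $z_1\in B_\varepsilon(z')$ and $z_2\in G\cap B_\varepsilon(z')$ with $0\in\partial f(z_1)+N_G(z_2)+\varepsilon\mathbb B^*$.*

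(iii) **Primal criterion** [10, Proposition 4.1(ii) and Theorem 4.1]. *If $\operatorname{gph}F$ is locally closed near $(\bar x,\bar y)$, then $\overline{|\nabla F|}{}^+_g\le{}^sr_g[F]$.*

Assertion (iii) is a consequence of (i) and involves no subdifferentials.

## 3 Corners of Gauges

For $y\ne\bar y$, set
$$m_g(y):=d(0,\partial g(y)),\qquad \mu_g(y):=\limsup_{h\to0,\ h\ne0}\frac{[\min\{g(y+h),g(y-h)\}-g(y)]_+}{\|h\|}.$$
Thus $\mu_g(y)$ is the rate at which $g$ can increase in two opposite directions at once. The *corner constant* of $g$ is
$$\kappa[g]:=\limsup_{y\to\bar y,\ y\ne\bar y}\min\{\mu_g(y),m_g(y)\}\in[0,+\infty].$$

When $\mu_g$ is small compared with $m_g$, all nearby subgradients lie close to one ray, although their lengths may differ widely.

**Lemma 3.1.** *Let $y_0\ne\bar y$ and $K_r:=\partial g(B_r(y_0))$.*

(i) *The set $\partial g(y_0)$ is convex and weak\* compact. If $\|a\|=1$ and $\langle v^*,a\rangle>c$ for all $v^*\in\partial g(y_0)$, then the same inequality holds on $K_r$ for small $r$. Such a vector $a$ exists whenever $0<c<m_g(y_0)$. In particular, $m_g$ is lower semicontinuous at $y_0$.*

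(ii) *If $\mu_g(y_0)<\varepsilon\le m_g(y_0)/10$, then there are an $r>0$ and a unit functional $n^*$ such that*
$$\big\|v^*-\|v^*\|n^*\big\|\le5\varepsilon\quad\text{for all }v^*\in K_r.\tag{4}$$

*Proof.* The set $K_r$ is bounded for small $r$, since $g$ is Lipschitz near $y_0$.

(i) Passing to the limit in (2) with $y'$ fixed shows that the convex set $\partial g(y_0)$ is weak\* closed. It also shows that $\partial g(y_0)$ contains every weak\* cluster point of a sequence $v_k^*\in\partial g(y_k)$ with $y_k\to y_0$. The first two assertions follow from the Banach–Alaoglu theorem. The vector $a$ is obtained by strictly separating the weak\* compact convex sets $\partial g(y_0)$ and $c\mathbb B^*$. Then $\|v^*\|>c$ on $K_r$ for small $r$, which gives the lower semicontinuity.

(ii) We claim that, for small $r$,
$$\min\{\langle v^*,h\rangle,\langle-w^*,h\rangle\}\le\varepsilon\quad\text{for all }v^*,w^*\in K_r,\ \|h\|=1.\tag{5}$$
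Otherwise, (5) is violated by some $v_k^*,w_k^*\in K_{r_k}$ and unit vectors $h_k$, where $r_k\downarrow0$. Let $v_k^*\in\partial g(y_k)$ with $y_k\in B_{r_k}(y_0)$, and put $t_k:=\sqrt{r_k}$. By (2) and Lipschitz continuity,
$$g(y_0+t_kh_k)\ge g(y_k)+\langle v_k^*,y_0-y_k+t_kh_k\rangle-o(t_k)\ge g(y_0)+\varepsilon t_k-o(t_k).$$
Using $w_k^*$ gives the same bound for $g(y_0-t_kh_k)$. Hence $\mu_g(y_0)\ge\varepsilon$, a contradiction.

Fix such an $r$. By (5) and separation, every segment $[v^*,-w^*]$ with $v^*,w^*\in K_r$ meets $\varepsilon\mathbb B^*$. Let $M:=\sup_{v^*\in K_r}\|v^*\|\ge10\varepsilon$. Choose $w^*\in K_r$ with $\|w^*\|\ge M-\varepsilon$, and set $n^*:=w^*/\|w^*\|$.

Given $v^*\in K_r$, take $\theta\in[0,1]$ with $\|\theta v^*-(1-\theta)w^*\|\le\varepsilon$. Then $\varepsilon\ge M-\varepsilon-2\theta M$, so $\theta\ge2/5$. For $\lambda:=(1-\theta)\|w^*\|/\theta$, we obtain $\|v^*-\lambda n^*\|\le5\varepsilon/2$, and therefore $\big|\lambda-\|v^*\|\big|\le5\varepsilon/2$. This proves (4). ∎

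## 4 Metric $g$-subregularity

### 4.1 Primal and subdifferential slopes

We start with an example showing that some assumption on the gauge is needed.

**Example 4.1.** Let $X=Y=\mathbb R^2$ with the $\ell_1$ norm, $\bar x=\bar y=0$, and
$$g(y):=|y_1|+|y_2|,\qquad F(x):=\big(x_1^2-\tfrac12|x_2|,\ x_2\big).$$
Then $F^{-1}(0)=\{0\}$ and $g(F(x_1,0))=x_1^2$, so ${}^sr_g[F]=0$.

Take $x\ne0$, a point $y'$ sufficiently close to $F(x)$, and $y^*\in\partial g(y')+\frac15\mathbb B^*$.

- If $x_2\ne0$, then $|y_1^*|\le\frac65$ and $y_2^*\operatorname{sgn}x_2\ge\frac45$. The second component of $\nabla\langle y^*,F\rangle(x)$ has absolute value at least $\frac45-\frac35=\frac15$.
- If $x_2=0$, then $y_1^*\ge\frac45$. The function $\langle y^*,F\rangle$ has a concave kink at $x$, so $D^*F(x,F(x))(y^*)=\emptyset$.

Hence $\overline{|\partial F|}{}^a_g\ge\frac15$. With the same $g$, this slope remains positive for any other norms on $X$ and $Y$. △

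**Remark 4.1.** The example contradicts Propositions 4.2(iv) and 4.3(i) of [10], and the sufficiency of conditions (e), (f) and (i) in Corollary 4.2 there. In the proof of Proposition 4.2(iv), the graph point $(x',y')$ supplied by the fuzzy sum rule depends on $\varepsilon$. The limit in $\varepsilon$ therefore cannot be moved inside the infimum over $(x',y')$. The example does not affect conditions in which the perturbation radius is locally uniform in $(x,y)$, or conditions using limiting or Clarke coderivatives.

The next lemma recovers primal descent from the dual slope.

**Lemma 4.1.** *Suppose $X$ and $Y$ are Asplund, and $G:=\operatorname{gph}F$ is locally closed near $z_0=(x_0,y_0)\in G$, where $y_0\ne\bar y$. Let $\gamma,\rho>0$, and suppose that $|\partial F|_{g,\rho}(z)\ge\gamma$ for all $z\in G$ near $z_0$. If*
$$\min\{\mu_g(y_0),m_g(y_0)\}<\varepsilon<\rho/20,$$
*then $|\nabla F|_{g,\rho/\gamma}(z_0)\ge(1-20\varepsilon/\rho)\gamma$.*

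*Proof.* Since $0\in D^*F(z_0)(0)$, we have $m:=m_g(y_0)>\rho$. Hence $\mu_g(y_0)<\varepsilon\le m/10$, and Lemma 3.1(ii) provides $r$ and $n^*$ satisfying (4).

Put $\delta:=5\varepsilon$ and $\sigma:=\rho-\delta>3\delta$. Equip $X\times Y$ with the norm $\|(u,v)\|_\circ:=\gamma\|u\|+\sigma\|v\|$, whose dual norm is $\max\{\|u^*\|/\gamma,\|v^*\|/\sigma\}$. For $z=(x,y)$, set
$$\Delta(z):=\|z-z_0\|_\circ,\qquad t(z):=\langle n^*,y_0-y\rangle.$$
Let $W\subset X\times B_r(y_0)$ be an open neighbourhood of $z_0$ in which $y\ne\bar y$, the set $G$ is relatively closed, and $|\partial F|_{g,\rho}\ge\gamma$ on $G$.

*Step 1. Let $\beta>0$, and let $\psi$ be $\ell$-Lipschitz for $\|\cdot\|_\circ$. If $z'=(x',y')\in G\cap W$ is a local minimizer of $\psi-\beta t$ on $G$, then*
$$\beta\le\ell\,\lim_{s\downarrow0}\ \sup_{y\in B_s(y')}m_g(y).\tag{6}$$

Fix $\ell'>\ell$. By Lemma 2.1(ii), there are points $z=(x,y)\in G\cap W$ arbitrarily close to $z'$, and pairs $(x^*,-y^*)\in N_G(z)$, with
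$$\|x^*\|<\ell'\gamma,\qquad\|y^*-\beta n^*\|<\ell'\sigma.$$
Suppose some $v^*\in\partial g(y)$ satisfies $\lambda:=\|v^*\|/\beta\le1/\ell'$. Then $\lambda x^*\in D^*F(z)(\lambda y^*)$ and $\|\lambda x^*\|<\gamma$. Moreover, (4) gives $\|\lambda y^*-v^*\|\le\sigma+\delta=\rho$. This contradicts $|\partial F|_{g,\rho}(z)\ge\gamma$. Hence $\beta\le\ell'm_g(y)$, and (6) follows.

*Step 2. The number*
$$\beta_0:=\liminf_{z\to z_0,\ z\in G,\ t(z)>0}\frac{\Delta(z)}{t(z)}\ge\sigma$$
*is finite.*

If $0<\beta<\beta_0$, then $\Delta-\beta t$ is nonnegative on $G$ near $z_0$ and vanishes at $z_0$. By (6), $\beta$ does not exceed a Lipschitz constant of $g$ near $y_0$. Thus $\beta_0<\infty$.

We can therefore fix $z_k=(x_k,y_k)\to z_0$ in $G$ with $t_k:=t(z_k)>0$ and $\Delta(z_k)/t_k\to\beta_0$.

*Step 3. We have $m\ge(1-2\delta/\sigma)\beta_0$.*

Fix $\eta>0$ with $\eta^2<\beta_0$ and $2\eta<\sigma$, and put $\beta:=\beta_0-\eta^2$. Choose a closed ball $V\subset W$ around $z_0$ such that $\Delta-\beta t\ge0$ on $G\cap V$ and (3) holds on the projection of $V$ onto $Y$.

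For large $k$, we have $(\Delta-\beta t)(z_k)<2\eta^2t_k$. Lemma 2.1(i) gives a point $z'=(x',y')\in G\cap V$ with $\|z'-z_k\|_\circ\le2\eta t_k$ which minimizes $\Delta+\eta\|\cdot-z'\|_\circ-\beta t$ on $G\cap V$. For large $k$, this point is interior to $V$, and
$$t(z')\ge(1-2\eta/\sigma)t_k>0,\qquad\frac{\Delta(z')}{t(z')}\le\beta_\eta:=\frac{\beta_0+\eta^2+2\eta}{1-2\eta/\sigma}.$$

Choose $v_0^*\in\partial g(y_0)$ with $\|v_0^*\|=m$. For $y$ near $y'$ and $v^*\in\partial g(y)$, inequalities (3) and (4) give
$$-2\eta\|y-y_0\|\le\langle v^*-v_0^*,y-y_0\rangle\le-(\|v^*\|-m)\langle n^*,y_0-y\rangle+2\delta\|y-y_0\|.$$
Consequently,
$$\|v^*\|\le m+2(\delta+\eta)\frac{\|y-y_0\|}{\langle n^*,y_0-y\rangle}.$$
The last fraction is continuous at $y'$, where it is at most $\beta_\eta/\sigma$. Applying (6) with $\ell=1+\eta$, we get
$$\beta_0-\eta^2\le(1+\eta)\big(m+2(\delta+\eta)\beta_\eta/\sigma\big).$$
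Letting $\eta\downarrow0$ proves the claim.

*Step 4. Conclusion.*

Take $v_k^*\in\partial g(y_k)$. By (2) and (4),
$$g(y_0)-g(y_k)\ge\langle v_k^*,y_0-y_k\rangle-o(\|y_k-y_0\|)\ge m_g(y_k)t_k-(\delta+o(1))\|y_k-y_0\|.$$
The lower semicontinuity of $m_g$ and Step 3 yield
$$\liminf_{k\to\infty}\frac{g(y_0)-g(y_k)}{\Delta(z_k)}\ge\frac m{\beta_0}-\frac\delta\sigma\ge1-\frac{3\delta}\sigma>0.$$
Finally,
$$\Delta(z_k)\ge\frac{\gamma\sigma}{\rho}\max\Big\{\|x_k-x_0\|,\frac\rho\gamma\|y_k-y_0\|\Big\}.$$
Hence $|\nabla F|_{g,\rho/\gamma}(z_0)\ge\gamma(\sigma-3\delta)/\rho=(1-20\varepsilon/\rho)\gamma$. ∎

**Theorem 4.1 (Relationships between slopes).** *Suppose $X$ and $Y$ are Asplund and $\operatorname{gph}F$ is locally closed near $(\bar x,\bar y)$.*

(i) *If $\rho>20\kappa[g]$, then*
$$\overline{|\nabla F|}_g\ge\Big(1-\frac{20\kappa[g]}\rho\Big)\overline{|\partial F|}_{g,\rho},\qquad {}^sr_g[F]\ge\overline{|\nabla F|}{}^+_g\ge\Big(1-\frac{20\kappa[g]}\rho\Big)\overline{|\partial F|}{}^+_{g,\rho}.$$

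(ii) *If $\kappa[g]=0$, then*
$$\overline{|\partial F|}{}^a_g=\overline{|\partial F|}_g=\overline{|\nabla F|}_g,\qquad\overline{|\partial F|}{}^{a+}_g=\overline{|\partial F|}{}^+_g=\overline{|\nabla F|}{}^+_g.\tag{7}$$

*Proof.* (i) Consider the modified slopes, that is, those with superscript $+$. We may assume $\overline{|\partial F|}{}^+_{g,\rho}>0$. Take $0<\gamma<\overline{|\partial F|}{}^+_{g,\rho}$ and $\kappa[g]<\varepsilon<\rho/20$.

Let $z_0=(x_0,y_0)\in\operatorname{gph}F$ be sufficiently close to $(\bar x,\bar y)$, with
$$x_0\notin F^{-1}(\bar y),\qquad g(y_0)<\gamma\|x_0-\bar x\|.$$
Both conditions persist near $z_0$, because the graph is locally closed and $g$ is continuous. Thus $|\partial F|_{g,\rho}\ge\gamma$ at all graph points near $z_0$. Lemma 4.1 gives $|\nabla F|_{g,\rho/\gamma}(z_0)\ge(1-20\varepsilon/\rho)\gamma$.

It follows that $\overline{|\nabla F|}{}^+_g\ge(1-20\varepsilon/\rho)\gamma$. Now pass to the limit in $\gamma$ and $\varepsilon$, and use Lemma 2.1(iii). The unmodified slopes are treated in the same way, without the condition on $g(y_0)$.

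(ii) Let $v^*\in\partial g(y)$, $\|y^*-v^*\|\le\rho^2$ and $x^*\in D^*F(x,y)(y^*)$. By (1), along the graph,
$$g(y)-g(v)\le\|x^*\|\,\|u-x\|+\rho^2\|v-y\|+o(\|u-x\|+\|v-y\|).$$
Hence $|\nabla F|_{g,\rho}\le|\partial F|_{g,\rho^2}+\rho$. Together with (i), this proves the second equality in each chain of (7).

For the remaining equalities, it suffices to show that
$$|\partial F|_{g,2\rho}(x,y)\le|\partial F|^a_{g,\rho}(x,y)\quad\text{whenever }\min\{\mu_g(y),m_g(y)\}<\rho/20.$$
If $m:=m_g(y)\le2\rho$, the left-hand side is zero. Otherwise, (4) holds near $y$ with right-hand side $\rho/4$. Choose $v_0^*\in\partial g(y)$ of norm $m$, and let $\eta\in(0,1/5)$.

For $y'$ sufficiently close to $y$ and $v^*\in\partial g(y')$, we have $\lambda:=m/\|v^*\|\le1+\eta$. If $\|y^*-v^*\|\le\rho$, then
$$\|\lambda y^*-v_0^*\|\le\lambda\big\|y^*-\|v^*\|n^*\big\|+\|mn^*-v_0^*\|\le\tfrac65\cdot\tfrac54\rho+\tfrac14\rho<2\rho.$$
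Thus $|\partial F|_{g,2\rho}(x,y)\le(1+\eta)\|x^*\|$ for every $x^*\in D^*F(x,y)(y^*)$. Letting $\eta\downarrow0$ completes the proof. ∎

### 4.2 Failure of the dual criteria

In infinite dimensions, the directions which realize $\mu_g(y_0)$ can change with the scale. We join them by a curve which turns slowly as a function of the logarithm of its parameter.

Call a curve $\Gamma:\mathbb R_+\to Y$ *$(\rho,\nu)$-steep at $s$* iff there is an $\varepsilon>0$ such that
$$\limsup_{s'\to s}\frac{\langle y^*,\Gamma(s)-\Gamma(s')\rangle}{|s-s'|}\ge\nu\quad\text{for all }y^*\in\partial g(B_\varepsilon(\Gamma(s)))+\rho\mathbb B^*.\tag{8}$$
Here $s'\uparrow s$ if $s>0$, and $s'\downarrow0$ if $s=0$.

**Lemma 4.2.** *Let $y_0\ne\bar y$ and $0<\rho<\mu_g(y_0)$. Suppose $\|a\|=1$ and $\langle v^*,a\rangle>\rho$ for all $v^*\in\partial g(y_0)$. Then there is a $\nu>0$ such that, for every sufficiently small $T>0$, there exists a $2$-Lipschitz curve $\Gamma:\mathbb R_+\to Y$ with the following properties:*

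(i) *$\Gamma(0)=y_0$, and $\Gamma(s)=y_0+sa$ for $s\ge T$;*

(ii) *$\Gamma$ is $(\rho,\nu)$-steep at every $s\in[0,T]$.*

*Proof.* By weak\* compactness, there is a $c\in(\rho,\mu_g(y_0))$ with $\langle v^*,a\rangle>c$ on $\partial g(y_0)$. Put $\eta:=(c-\rho)/20$. Using Lemma 3.1(i), choose $r\in(0,\|y_0-\bar y\|)$ and $L>c$ such that (2) holds and
$$\langle v^*,a\rangle>c,\qquad\|v^*\|\le L\qquad\text{for all }v^*\in K_r.$$
Set $\delta:=(c-\rho)/(104L)<1/100$ and $\nu:=\delta(c-\rho)$. Take $T\in(0,r/3]$, and put $s_n:=T\exp(-n/\delta)$.

Since $c<\mu_g(y_0)$, we can choose, for each $j\ge1$, unit vectors $h_{2j}=-h_{2j-1}$ and numbers $0<\tau_{2j}=\tau_{2j-1}\le\delta s_{2j+1}$ such that
$$g(y_n)\ge g(y_0)+c\tau_n,\quad\text{where }y_n:=y_0+\tau_nh_n\quad(n\ge1).$$
In particular, $\tau_n\le\delta s_{n+1}$ for all $n$. Fix $w_n^*\in\partial g(y_n)$. By (2), $\langle w_n^*,h_n\rangle\ge c-\eta$.

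Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$ and $|\chi'|\le3$. Define $\Gamma(0):=y_0$ and, for $s>0$,
$$\Gamma(s):=y_0+s\,e(s),\qquad e(s):=a+\sum_{n\ge1}\chi\Big(\delta\ln\frac Ts-n\Big)\big(h_n-(1+\delta)a\big).$$
The summands have disjoint supports, so $\|se'(s)\|\le3\delta(2+\delta)\le9\delta$. They all vanish for $s\ge T$, which proves (i).

Let $0<s\le T$. There are an $n\ge1$ with $s\ge s_{n+1}$ and a $\lambda\in[0,1]$ such that $e(s)=p-\lambda\delta a$, where $p:=(1-\lambda)a+\lambda h_n$. Thus
$$\|p\|\le1,\qquad\|e(s)-p\|\le\delta,\qquad\|\Gamma'(s)-p\|\le10\delta,\qquad\langle w_n^*,p\rangle\ge c-\eta.$$
In particular, $\Gamma$ is $2$-Lipschitz.

Take $y\in B_{\delta s}(\Gamma(s))\subset B_r(y_0)$ and $v^*\in\partial g(y)$, and put $w:=(y-y_n)/s$. Since $\tau_n\le\delta s$, we have $\|w-p\|\le3\delta$ and $\|w\|\le2$. By (3),
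$$\langle v^*,w\rangle\ge\langle w_n^*,w\rangle-4\eta\ge c-5\eta-3L\delta.$$
Also, $\|\Gamma'(s)-w\|\le13\delta$. Therefore, if $\|y^*-v^*\|\le\rho$, then
$$\langle y^*,\Gamma'(s)\rangle\ge c-5\eta-16L\delta-\rho(1+10\delta)\ge c-\rho-5\eta-26L\delta=\frac{c-\rho}2\ge\nu.$$
This proves (8) for $0<s\le T$.

For $s=0$, take $\varepsilon:=r$. Every $y^*\in K_r+\rho\mathbb B^*$ satisfies $\langle y^*,a\rangle\ge c-\rho$. Since $e(s_n)=h_n-\delta a$, we have $e(s_{2j-1})+e(s_{2j})=-2\delta a$. Hence, for each $j$, one of the indices $n\in\{2j-1,2j\}$ satisfies
$$\frac{\langle y^*,\Gamma(0)-\Gamma(s_n)\rangle}{s_n}=-\langle y^*,e(s_n)\rangle\ge\delta(c-\rho)=\nu.$$
This proves (8) for $s=0$. ∎

In the constructions below, we take $\bar x=0$ without loss of generality. We also fix unit vectors $u_0\in X$ and $u^*\in X^*$ with $\langle u^*,u_0\rangle=1$.

**Theorem 4.2.** *If $0<\rho<\kappa[g]$, then there is an at most single-valued mapping $F:X\rightrightarrows Y$, with closed graph containing $(\bar x,\bar y)$, such that*
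$$\overline{|\partial F|}{}^a_{g,\rho}=+\infty\qquad\text{and}\qquad{}^sr_g[F]=0.$$
*In particular, all four strict subdifferential $g$-slopes of $F$ are infinite.*

*Proof.* Choose $y_k\to\bar y$ with $y_k\ne\bar y$, $g(y_k)\le4^{-k}$ and $\min\{\mu_g(y_k),m_g(y_k)\}>\rho$. By Lemma 3.1(i), Lemma 4.2 applies at $y_k$. It provides $\nu_k$ and $\Gamma_k$, with $T_k<\min\{1,\|y_k-\bar y\|/2\}$.

Put $A_k:=\max\{k/\nu_k,2^{k+1}\}$. The intervals $I_k:=[2^{-k},2^{-k}+T_k/A_k]$ are pairwise disjoint. Writing $t:=\langle u^*,x\rangle$, define
$$F(x):=\begin{cases}\{\Gamma_k(A_k(t-2^{-k}))\}&\text{if }t\in I_k,\\ \{\bar y\}&\text{if }t=0,\\ \emptyset&\text{otherwise.}\end{cases}$$
The sets $\Gamma_k([0,T_k])$ avoid $\bar y$ and shrink to it. Hence the graph is closed and $F^{-1}(\bar y)=\ker u^*$.

Apply (1) and (8) along the line $x+\mathbb Ru_0$. This gives $|\partial F|^a_{g,\rho}(x,y)\ge A_k\nu_k\ge k$ at every graph point with $t\in I_k$, so $\overline{|\partial F|}{}^a_{g,\rho}=+\infty$.

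On the other hand, $y_k\in F(2^{-k}u_0)$ and $d(2^{-k}u_0,\ker u^*)=2^{-k}$. Since $g(y_k)\le4^{-k}$, we get ${}^sr_g[F]=0$. ∎

### 4.3 Criteria of metric $g$-subregularity

The next two corollaries answer the question posed in the Introduction. In both, $F$ ranges over all mappings whose graphs contain $(\bar x,\bar y)$ and are locally closed near that point.

**Corollary 4.1 (Qualitative criteria).** *Suppose $X$ and $Y$ are Asplund. The following conditions are equivalent:*

(a) *$\kappa[g]=0$;*

(b) *the equalities (7) hold for every $F$;*

(c) *every $F$ with $\overline{|\partial F|}{}^+_g>0$ is metrically $g$-subregular at $(\bar x,\bar y)$;*

(d) *every $F$ with $\overline{|\partial F|}{}^a_g=+\infty$ is metrically $g$-subregular at $(\bar x,\bar y)$.*

*Proof.* Theorem 4.1(ii) gives (a) ⇒ (b), and Lemma 2.1(iii) gives (b) ⇒ (c). The implication (c) ⇒ (d) is immediate. Theorem 4.2 gives (d) ⇒ (a). ∎

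**Corollary 4.2 (Quantitative criteria).** *Suppose $X$ and $Y$ are Asplund and $\rho>0$. Consider the condition that any chosen one of the four slopes*
$$\overline{|\partial F|}{}^a_{g,\rho},\qquad\overline{|\partial F|}_{g,\rho},\qquad\overline{|\partial F|}{}^{a+}_{g,\rho},\qquad\overline{|\partial F|}{}^+_{g,\rho}$$
*is positive.*

(i) *If $\rho>20\kappa[g]$, this condition implies metric $g$-subregularity for every $F$.*

(ii) *If $\rho<\kappa[g]$, the implication fails for some $F$.*

*Proof.* Apply Theorem 4.1(i) to the largest slope and Theorem 4.2 to the smallest. ∎

The next example shows that the criteria can be valid for gauges which are far from differentiable.

**Example 4.2.** Let $Y$ be a Hilbert space and $\bar y=0$. Put $g(y):=\psi(\|y\|)$, where $\psi(0):=0$ and
$$\psi(t):=\sqrt t\,(3+|\sin\ln t|),\qquad t>0.$$
Away from $0$, this gauge is a maximum of two $C^1$ functions. The function $\psi$ is increasing and locally Lipschitz on $(0,\infty)$, and the norm is smooth. Hence $\mu_g\equiv0$, and (7) holds for all closed-graph mappings from an Asplund space into $Y$. Yet $\operatorname{diam}\partial g(y)=2\|y\|^{-1/2}$ whenever $\sin\ln\|y\|=0$. △

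The validity of the criteria can also depend on the order of the nonlinearity.

**Example 4.3.** On the Euclidean plane, let $\bar y=0$ and
$$p(y):=\|y\|+(|y_1|+|y_2|)^{3/2},\qquad g:=p^q,\quad0<q\le1.$$
Off the axes, $g$ is smooth and $\mu_g=0$. At $y=(t,0)$ with $t>0$,
$$p'(y;h)=\big(1+\tfrac32\sqrt t\big)h_1+\tfrac32\sqrt t\,|h_2|.$$
Thus $\mu_g(y)=\frac32q\,p(y)^{q-1}\sqrt t\le m_g(y)$, and the other half-axes are symmetric. Consequently,
$$\kappa[g]=\begin{cases}0&\text{if }q>\frac12,\\ \frac34&\text{if }q=\frac12,\\ +\infty&\text{if }q<\frac12.\end{cases}$$
The dual criteria are valid exactly for $q>\frac12$, although all these gauges have the same family of level sets. △

## 5 Metric $\varphi$-subregularity

### 5.1 Corners of norms

As in [10, Section 5], let $\varphi:\mathbb R_+\to\mathbb R_+$ be continuously differentiable, with $\varphi(0)=0$ and $\varphi'>0$. The value $\varphi'(0)=+\infty$ is allowed. We take $\bar y=0$ and $g(y):=\varphi(\|y\|)$, and replace the index $g$ by $\varphi$ in the strict slopes and the modulus. This gauge satisfies (AC), and $\partial g(y)=\varphi'(\|y\|)J(y)$ for $y\ne0$.

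Define
$$\kappa_Y:=\sup_{\|y\|=1}\mu_{\|\cdot\|}(y)\in[0,1].$$

**Proposition 5.1.**

(i) *$\kappa[g]=\varphi'(0)\kappa_Y$, with the convention $\infty\cdot0=0$.*

(ii) *$\kappa_Y=0$ if and only if the norm of $Y$ is Fréchet differentiable on $Y\setminus\{0\}$.*

*Proof.* (i) We have $m_g(y)=\varphi'(\|y\|)$ and $\mu_g(y)=\varphi'(\|y\|)\mu_{\|\cdot\|}(y)$. The function $\mu_{\|\cdot\|}$ is at most $1$ and is constant on open rays from the origin. The formula follows.

(ii) If the norm is Fréchet differentiable at $y_0$, then $\|y_0+h\|+\|y_0-h\|-2\|y_0\|=o(\|h\|)$, so $\mu_{\|\cdot\|}(y_0)=0$.

Conversely, suppose $\mu_{\|\cdot\|}(y_0)=0$. All subgradients near $y_0$ have norm one, so (4) gives $\operatorname{diam}J(B_r(y_0))\to0$ as $r\downarrow0$. For $v_0^*\in J(y_0)$ and $v^*\in J(y_0+h)$, we obtain
$$0\le\|y_0+h\|-\|y_0\|-\langle v_0^*,h\rangle\le\langle v^*-v_0^*,h\rangle=o(\|h\|).$$
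Thus the norm is Fréchet differentiable at $y_0$. ∎

### 5.2 Criteria of metric $\varphi$-subregularity

The homogeneity of the norm allows us to make the counterexamples Lipschitz and everywhere defined. No Asplund assumption is imposed in advance.

**Theorem 5.1.** *For nonzero Banach spaces $X$ and $Y$ and any fixed $\varphi$, the following conditions are equivalent:*

(a) *$X$ is Asplund and the norm of $Y$ is Fréchet differentiable on $Y\setminus\{0\}$;*

(b) *$\overline{|\partial F|}{}^+_\varphi\le{}^sr_\varphi[F]$ for every $F$ whose graph contains $(0,0)$ and is locally closed near it;*

(c) *every Lipschitz mapping $F:X\to Y$ with $F(0)=0$ and $\overline{|\partial F|}{}^a_\varphi>0$ is metrically $\varphi$-subregular at $(0,0)$.*

*Proof.* The implication (a) ⇒ (b) is due to Kruger [10]. It also follows from Theorem 4.1 and Proposition 5.1, since a space with a Fréchet differentiable norm is Asplund [13]. The implication (b) ⇒ (c) is immediate.

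Suppose (a) fails. We construct a Lipschitz mapping $F$ with $F(0)=0$ and ${}^sr_\varphi[F]=0$, and numbers $\rho,\nu>0$, with the following property. Whenever $y=F(x)\ne0$ and $y'$ is sufficiently close to $y$,
$$\|x^*\|\ge\nu\quad\text{for all }x^*\in D^*F(x,y)(J(y')+\rho\mathbb B^*).\tag{9}$$

This will disprove (c). Indeed, let $0<\alpha<\varphi'(0)$. For small $y'\ne0$, we have $\varphi'(\|y'\|)\ge\alpha$, and therefore
$$\partial g(y')+\alpha\rho\mathbb B^*\subset\varphi'(\|y'\|)\big(J(y')+\rho\mathbb B^*\big).$$
By (9) and the positive homogeneity of the coderivative, $\overline{|\partial F|}{}^a_{g,\alpha\rho}\ge\alpha\nu$. Hence
$$\overline{|\partial F|}{}^a_\varphi\ge\varphi'(0)\nu>0.\tag{10}$$

*Case 1: the norm of $Y$ is not Fréchet differentiable at some nonzero point.*

By Proposition 5.1, there are a unit vector $y_0$ and a $\rho$ with $0<\rho<\mu_{\|\cdot\|}(y_0)\le1$. Apply Lemma 4.2 to the gauge $\|\cdot\|$, with $a:=y_0$ and $T<1/2$. The resulting curve $\Gamma$ avoids $0$, and $\Gamma(s)=(1+s)y_0$ for $s\ge T$.

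For $s>T$, Lemma 3.1(i) gives $\langle v^*,y_0\rangle>(1+\rho)/2$ for all subgradients $v^*$ at points near $\Gamma(s)$. After replacing $\nu$ by $\min\{\nu,(1-\rho)/2\}$, the curve is therefore $(\rho,\nu)$-steep at every $s\ge0$.

For $k\ge1$, put $t_k:=2^{-k}$ and choose $\varepsilon_k\in(0,t_k/8]$ so that $\varphi(\varepsilon_k)/t_k\to0$. Set
$$\Gamma_k(s):=\varepsilon_k\Gamma(s/\varepsilon_k).$$
These curves are $2$-Lipschitz, and $\Gamma_k(s)=(\varepsilon_k+s)y_0$ for $s\ge\varepsilon_k$. Since $J$ is constant on open rays, they are $(\rho,\nu)$-steep everywhere.

Let $b_0:=+\infty$ and $b_k:=(t_k+t_{k+1}+\varepsilon_k-\varepsilon_{k+1})/2$. Then
$$t_k-b_k>\varepsilon_k,\qquad b_k-t_{k+1}>\varepsilon_{k+1},\qquad\varepsilon_k+t_k-b_k=\varepsilon_{k+1}+b_k-t_{k+1}.$$
Writing $t:=\langle u^*,x\rangle$, define
$$F(x):=\begin{cases}\Gamma_k(|t-t_k|)&\text{if }b_k\le t<b_{k-1},\\ 0&\text{if }t\le0.\end{cases}$$
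The pieces agree at each $b_k$ and tend to $0$ as $t\downarrow0$. Hence $F$ is $2$-Lipschitz. It vanishes exactly when $t\le0$.

Property (9) follows from (1) and (8) along the line $x+\mathbb Ru_0$. Finally, $\|F(t_ku_0)\|=\varepsilon_k$ and $d(t_ku_0,F^{-1}(0))=t_k$, so ${}^sr_\varphi[F]=0$.

*Case 2: $X$ is not Asplund.*

Here we use a standard device; cf. [11, 12]. By [13, Theorem I.5.3], $X$ has an equivalent norm $p$ which is nowhere Fréchet differentiable. A continuous convex function is Fréchet differentiable wherever it has a Fréchet supergradient. Thus $\partial(-p)(x)=\emptyset$ for all $x$.

Choose a bounded Lipschitz $C^1$ function $\omega:\mathbb R\to\mathbb R_+$ which vanishes only at $0$ and satisfies $\varphi(\omega(t))\le t^2$ near $0$. One can take $\omega(t)=\int_0^{|t|}\varphi^{-1}(s^2)\,ds$ for small $|t|$. Fix a unit vector $y_0\in Y$ and put
$$F(x):=\omega(\langle u^*,x\rangle)\exp(-p(x))\,y_0.$$
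This mapping is Lipschitz, $F^{-1}(0)=\ker u^*$, and ${}^sr_\varphi[F]=0$.

Let $y=F(x)\ne0$, let $y'$ be close to $y$, and let $y^*\in J(y')+\frac12\mathbb B^*$. By Lemma 3.1(i), $\langle y^*,y_0\rangle>0$. Near $x$, the function $\ln\langle y^*,F\rangle$ differs from $-p$ by a $C^1$ function. Hence $\partial\langle y^*,F\rangle(x)=\emptyset$, and (9) holds vacuously with $\rho=\frac12$ and any $\nu$. ∎

**Remark 5.1.** For the $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^n$, $n\ge2$, we have $\kappa_Y=1$. To see this, take $y=e_1$, $h=te_2$ in the first case, and $y=e_1+e_2$, $h=t(e_1-e_2)$ in the second. For $g=\|\cdot\|$, no fixed tolerance then gives a useful criterion. If $\rho<1$, the criterion is invalid by Theorem 4.2. If $\rho\ge1$, the slope $|\partial F|_{g,\rho}$ vanishes identically.

**Remark 5.2.** In [10], a space which admits a Fréchet differentiable norm is by convention equipped with one. The $\varphi$-criteria there are then valid for such range spaces. This convention does not cover all Asplund spaces: Haydon [18] constructed one with no equivalent Gâteaux differentiable norm. With that space as the range, condition (c) of Theorem 5.1 fails for every equivalent norm and every $\varphi$, already for $X=\mathbb R$.

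### 5.3 Hölder metric subregularity

For $\varphi(t)=t^q$, one mapping serves for all orders.

**Corollary 5.1.** *Suppose the norm of $Y$ is not Fréchet differentiable at some nonzero point. Then there is a Lipschitz mapping $F:\mathbb R\to Y$ with $F(0)=0$ such that:*

(i) *$F$ is not Hölder metrically subregular at $(0,0)$ of any order $q\in(0,1]$;*

(ii) *its four strict subdifferential slopes are positive for $q=1$ and infinite for every $q\in(0,1)$.*

*Proof.* In Case 1 above, take $\varepsilon_k:=2^{-k^2-3}$. Then $\varepsilon_k^q/t_k\to0$ for every $q>0$, which gives (i). Assertion (ii) follows from (10). ∎

## 6 Conclusions

For approximately convex gauges on Asplund spaces, the four subdifferential slope criteria of metric $g$-subregularity are valid or invalid together, according to whether $\kappa[g]$ vanishes. What matters is the corners of the level sets: kinks of $g$ across smooth level sets are harmless. For gauges built from the norm, the known sufficient assumptions on both spaces are also necessary.

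We do not claim that the factor $20$ in Corollary 4.2 is optimal. We have also not characterized the admissible gauges among locally Lipschitz functions which fail (AC).
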